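\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathbb{D}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\shc}{shc}

\title[Centered Sobolev inequalities]{Centered Sobolev inequalities: monotonicity, $\Phi$-entropies and tensorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $C_S(p)$ be the best constant in the inequality
$$\frac{\|f\|_p^2-\|f\|_2^2}{p-2}\le C\,\EE[f],$$
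where $\EE$ is a symmetric conservative Dirichlet form on a probability space. We prove that $C_S(p)$ is nondecreasing on $[1,\infty]$; this was known on $[1,2]$.

Now let $p=2n/(n-2)$ with $n>2$. For $\Phi\in C^4$ with $\Phi''>0$, the inequality implies the $\Phi$-Sobolev inequality with the same constant, for every such form, if and only if $(\Phi'')^{-n/(n+2)}$ is concave. It also implies the entropy-energy inequality with the same constant in dimension $3(n+2)$, and this dimension is optimal. Conversely, it follows from the entropy-energy inequality in dimension $n$. Hence Sobolev inequalities tensorize with no loss in the constant: the $d$-fold product satisfies the inequality in dimension $3d(n+2)$, and in general in no dimension below $(3d-2)(n+2)-2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Centered Sobolev inequality}
Throughout, $\mu$ is a Borel probability measure on a Polish space $E$, and $\EE$ is a symmetric Dirichlet form on $L^2(\mu)$ with domain $\dd(\EE)$. We assume that $\EE$ is conservative, that is, $1\in\dd(\EE)$ and $\EE[1]=0$. It need not be local. Following Cheng and Wu \cite{CW}, we denote by $C_S(p)\in[0,\infty]$ the best constant in
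\begin{equation}\tag{$S_p$}
\Psi_p(f):=\frac{\|f\|_p^2-\|f\|_2^2}{p-2}\le C_S(p)\,\EE[f],\qquad 0\le f\in\dd(\EE).
\end{equation}

Since $\Psi_1=\Var_\mu$, the case $p=1$ is the Poincar\'e inequality. The cases $p=2$ and $p=0$ are defined by continuity:
$$\Psi_2(f)=\tfrac12\Ent(f^2),\qquad \Psi_0(f)=\tfrac12\big[\mu(f^2)-e^{\mu(\log f^2)}\big],$$
where $\Ent(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. Thus $(S_2)$ is the log-Sobolev inequality. For bounded $g$ of any sign we put
\begin{equation}\label{onofri}
\Psi_\infty(g):=\lim_{p\to\infty}\Psi_p(p+g)=2\big[\log\mu(e^g)-\mu(g)\big].
\end{equation}
Then $(S_\infty)$ is the Onofri inequality $\Psi_\infty(g)\le C_S(\infty)\EE[g]$ for bounded $g\in\dd(\EE)$. For $n\ge2$ we write
$$p(n)=\frac{2n}{n-2}\in(2,\infty],$$
and we call $n$ the dimension of $(S_{p(n)})$.

On the unit sphere $S^n$ one has $C_S(p)=1/n$ for $1\le p\le p(n)$ if $n\ge2$, and for $1\le p\le\infty$ if $n=1$; see Aubin \cite{Au}, Onofri \cite{On}, Bidaut-V\'eron and V\'eron \cite{BV} and Beckner \cite{Be}. For a symmetric diffusion satisfying the curvature-dimension condition $CD(R,n)$ with $R>0$ and $n>2$, Bakry and Ledoux \cite{BL} (see also \cite[Theorem 3.1]{Le}) proved that
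\begin{equation}\label{BL}
C_S(p)\le\frac{n-1}{nR},\qquad 1\le p\le p(n).
\end{equation}
For a general form, the following relations between the constants are known.

\begin{thm}\label{known}
\begin{enumerate}[(a)]
\item {\rm(\cite{BL}, \cite[Theorem 1.2]{CW})} If $0<q\le p<\infty$, then $C_S(1)\le C_S(q)\le\frac pq\,C_S(p)$.
\item {\rm(Lei, Li, Wu and Wu \cite{LLWW})} If $1\le q\le p\le2$, then $C_S(q)\le C_S(p)$.
\end{enumerate}
\end{thm}

For the Sobolev inequalities proper, $p>2$, only (a) applies, and its factor $p/q$ destroys sharp constants. From the critical inequality on $S^n$ it gives $C_S(2)\le1/(n-2)$ instead of $1/n$. From the Onofri inequality it gives nothing. Accordingly, the proofs of sharp subcritical inequalities use additional structure, such as spherical harmonics \cite{Be} or curvature \cite{BV,BL,De,DEKL}. Our first result shows that the endpoint inequality alone suffices.

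\begin{thm}\label{mono}
For every symmetric conservative Dirichlet form,
$$C_S(q)\le C_S(p)\le C_S(0),\qquad 1\le q\le p\le\infty .$$
In particular, a centered Sobolev or Onofri inequality implies the log-Sobolev inequality with the same constant.
\end{thm}

\subsection{Semigroup}
Let $(P_t)$ be the semigroup of $\EE$. For a convex function $\Phi$, let $H_\Phi(f)=\mu(\Phi(f))-\Phi(\mu(f))$ be the $\Phi$-entropy. Cheng and Wu \cite{CW} showed that, for diffusions and $2<p<\infty$, $(S_p)$ is equivalent to
\begin{equation}\label{decay}
H_\Phi(P_tf)\le e^{-2t/C_S(p)}H_\Phi(f),\qquad t\ge0,
\end{equation}
for the single function $\Phi(x)=-x^{2/p}$. This raises the question of which other entropies must then decay at the same rate.

Theorem \ref{phi} shows that \eqref{decay} holds for every $\Phi\in C^4$ with $\Phi''>0$ such that
\begin{equation}\label{cond}
(\Phi'')^{-\frac{p}{2(p-1)}}\ \text{ is concave.}
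\end{equation}
On $S^n$, $n\ge3$, with $p=p(n)$, this condition is also necessary. The exponent in \eqref{cond} is then $-n/(n+2)$. So \eqref{cond} is the exact $n$-dimensional counterpart of the classical condition that $1/\Phi''$ be concave \cite{BE,Ch}.

\subsection{Product spaces}
The Poincar\'e and log-Sobolev inequalities pass to product spaces with the same constant. For $p>2$, the usual product arguments add the dimensions but lose in the constant; see \cite[Section 6.5]{BGL} and \cite{ADH}. We remove this loss by means of Bakry's entropy-energy inequality \cite{Ba}
\begin{equation}\label{EE}
\Ent(f^2)\le\frac N2\log\Big(1+\frac{4C}N\,\EE[f]\Big),\qquad 0\le f\in\dd(\EE),\ \mu(f^2)=1,
\end{equation}
which we denote by $EE(C,N)$. For $N>2$ it is equivalent to $(S_{p(N)})$ up to a change of constants \cite{BCLS,BGL}. Theorem \ref{equiv} states that, for $n>2$ and with no change of $C$,
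$$EE(C,n)\ \Longrightarrow\ C_S(p(n))\le C\ \Longrightarrow\ EE\big(C,3(n+2)\big).$$
Moreover, $3(n+2)$ is the smallest dimension that works for all forms.

It follows that if $d$ forms satisfy $(S_{p(n)})$ with constant $C$, then their product satisfies $(S_{p(N)})$ with the same constant for $N=3d(n+2)$. This $N$ is optimal up to an additive term independent of $d$ (Theorem \ref{tensor}).

\medskip
In Section 2 we prove the result on $\Phi$-entropies and Theorem \ref{mono}. As in \cite{LLWW}, we test the assumed inequality on a translate of the given function. The translate is selected by a comparison of weights on an interval. Frank and Ivanisvili \cite{FI} earlier deduced the sharp log-Sobolev inequality on finite cycles from a cubic Sobolev inequality.

Section 3 contains the comparison with the entropy-energy inequality. One direction uses a monotone change of variables, as in transport proofs of Sobolev inequalities \cite{CNV}. A related sharp comparison, among the conformal invariants joining Perelman's entropy to the Yamabe constant, is due to Case \cite[Theorem 7.1]{Ca}. The other direction uses a count of zeros, as in the theory of Chebyshev systems \cite{KS}.

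Section 4 treats products. It gives sharp constants, in explicit ranges of $p>2$, on boxes, on products of spheres and on the discrete cube.

\section{Sobolev inequality and exponential convergence in general $\Phi$-entropies}

\subsection{Framework}
For an open interval $I$, let $\DD(I)$ be the set of $f\in\dd(\EE)$ with values in a compact subset of $I$. Let $\sigma_t$ be the symmetric measure on $E^2$ with $\sigma_t(A\times B)=\mu(1_AP_t1_B)$. Then
\begin{equation}\label{approx}
\EE[f]=\lim_{t\downarrow0}\frac1{2t}\iint(f(x)-f(y))^2\,\sigma_t(dx,dy),
\end{equation}
and $f\in L^2(\mu)$ belongs to $\dd(\EE)$ exactly when the limit is finite. Truncation decreases $\EE$. It therefore suffices to prove $(S_p)$ for $1\le p<\infty$, and \eqref{EE}, on $\DD((0,\infty))$.

\begin{lem}\label{super}
Let $T_s\in C^1(I)$ depend measurably on $s>0$, and let $\kappa$ be a $\sigma$-finite measure with $\int T_s'(x)^2\kappa(ds)\le A$ for all $x\in I$. Then
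$$\int\EE[T_s(f)]\,\kappa(ds)\le A\,\EE[f],\qquad f\in\DD(I).$$
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\int(T_s(x)-T_s(y))^2\kappa(ds)\le A(x-y)^2$. Now use \eqref{approx} and Fatou's lemma.
\end{proof}

The following example will be used several times. We write $\shc x=\frac{\sinh x}x$.

\begin{example}\label{two}
For $z\ge0$, let $\nu_z$ be the probability measure on $\{+,-\}$ with weights $\pi_\pm=e^{\mp z}/(2\cosh z)$, and let $\EE=\Var_{\nu_z}$. Let $p=p(n)<\infty$ and $z>0$, and put
\begin{equation}\label{K}
\delta=\frac2n=1-\frac2p,\qquad \ell=(1-\delta)z,\qquad K(z)=\cosh z\,\frac{\shc(\delta z)}{\shc\ell}.
\end{equation}
For $u_\pm=be^{\pm\ell}$ with $b>0$, a direct computation using $p\ell=2z$ gives
\begin{equation}\label{twoext}
\|u\|_p=b,\qquad \nu_z(b^{2-p}u^{p-1})=\nu_z(u),\qquad \Psi_p(u)=K(z)\Var_{\nu_z}(u).
\end{equation}
By a theorem of Lata\l a and Oleszkiewicz (see \cite{Ol} or \cite[Theorem 10.18]{OD}), every function $f$ satisfies
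$$\|f\|_p^2\le\nu_z(f)^2+\frac{\sinh((1+\delta)z)}{\sinh((1-\delta)z)}\Var_{\nu_z}(f).$$
The last quotient equals $1+(p-2)K(z)$. Hence $C_S(p)=K(z)$, and $u$ is extremal. We need this theorem only for the optimality statements.
\end{example}

\subsection{The admissible entropies}
Let $I$ be an open interval and let $\Phi\in C^4(I)$ with $\Phi''>0$. Let $G$ be a primitive of $\sqrt{\Phi''}$. The $\Phi$-Sobolev inequality with constant $C$ is
\begin{equation}\label{phisob}
H_\Phi(f)\le\frac C2\,\EE[G(f)],\qquad f\in\DD(I).
\end{equation}
Since $(x-y)(\Phi'(x)-\Phi'(y))\ge(G(x)-G(y))^2$, formula \eqref{approx} gives
\begin{equation}\label{deriv}
\frac d{dt}H_\Phi(P_tf)=-\EE(P_tf,\Phi'(P_tf))\le-\EE[G(P_tf)],
\end{equation}
with equality for diffusions. So \eqref{phisob} implies $H_\Phi(P_tf)\le e^{-2t/C}H_\Phi(f)$ on $\DD(I)$, and for diffusions the two are equivalent \cite{Ch}.

\begin{thm}\label{phi}
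Let $\Phi\in C^4(I)$ with $\Phi''>0$, and let $1<p\le\infty$. For $p=\infty$, read the exponent in \eqref{cond} as $-1/2$.
\begin{enumerate}[(a)]
\item If $\Phi$ satisfies \eqref{cond}, then every form with $C_S(p)<\infty$ satisfies \eqref{phisob} with $C=C_S(p)$. Hence \eqref{decay} holds on $\DD(I)$.
\item If $2<p<\infty$ and \eqref{cond} fails, then \eqref{phisob} with $C=C_S(p)$ fails on some two-point space.
\item The heat semigroup of $S^n$, $n\ge3$, satisfies $H_\Phi(P_tf)\le e^{-2nt}H_\Phi(f)$ for all $t\ge0$ and $f\in\DD(I)$ if and only if $(\Phi'')^{-n/(n+2)}$ is concave.
\end{enumerate}
\end{thm}

We first rewrite the entropy in the variable $h=G(x)$. Let $J=G(I)$, $X=G^{-1}$ and $\rho=X'$, so that $\Phi''(X(h))=\rho(h)^{-2}$. Every positive weight $\rho\in C^2(J)$ on an open interval arises in this way. For $h,m\in J$ and $g\in\DD(J)$ put
\begin{equation}\label{d}
d_\rho(h,m)=2\int_m^h\!\int_m^r\frac{\rho(r)}{\rho(s)}\,ds\,dr,\qquad \HH_\rho(g)=2H_\Phi(X(g)).
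\end{equation}
With $x=X(h)$ and $y=X(m)$ we have $d_\rho(h,m)=2[\Phi(x)-\Phi(y)-\Phi'(y)(x-y)]$. Define the $\rho$-mean $\bar m$ of $g$ by $X(\bar m)=\mu(X(g))$. Then
\begin{equation}\label{bregman}
\mu(d_\rho(g,m))=\HH_\rho(g)+d_\rho(\bar m,m)\ge\HH_\rho(g),\qquad m\in J,
\end{equation}
with equality for $m=\bar m$. The quantities in \eqref{d} are unchanged when $\rho$ is multiplied by a constant, and they are invariant under translations and reflections of the line.

For $\rho(h)=h^{p-1}$ on $(0,\infty)$, the $\rho$-mean is $\|g\|_p$ and $\HH_\rho=\Psi_p$. In this case $d_\rho$ is given by
\begin{equation}\label{Dp}
\begin{aligned}
D_p(h,m)&=\frac1{p-2}\Big[\frac2p\,m^{2-p}(h^p-m^p)-(h^2-m^2)\Big]\qquad(p\ne2),\\
D_2(h,m)&=h^2\log\frac hm-\frac12(h^2-m^2).
\end{aligned}
\end{equation}

Put $\vep=1/(p-1)\ge0$. The derivative in $x$ of $(\Phi'')^{-(1+\vep)/2}=\rho^{1+\vep}$ is $(1+\vep)\rho^{\vep-1}\rho'$, where $\rho'=d\rho/dh$. So \eqref{cond} is equivalent to
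\begin{equation}\label{condrho}
\rho^\vep\text{ is concave on }J\qquad(\log\rho\text{ is concave, if }\vep=0).
\end{equation}
The borderline weights are, for $\beta\in\rr$,
$$\rho_\beta(v)=(1+\vep\beta v)^{1/\vep}\ \text{ on }\{1+\vep\beta v>0\}\qquad(\rho_\beta(v)=e^{\beta v}\text{ if }\vep=0).$$
Their entropies are
\begin{equation}\label{model}
\HH_{\rho_\beta}(v)=\begin{cases}
\Psi_p\big(\frac1{\vep|\beta|}+\operatorname{sign}(\beta)\,v\big),&\beta\ne0,\ \vep>0;\\[2pt]
\beta^{-2}\Psi_\infty(\beta v),&\beta\ne0,\ \vep=0;\\[2pt]
\Var_\mu(v),&\beta=0.
\end{cases}
\end{equation}
In each case $\HH_{\rho_\beta}(v)\le C_S(p)\EE[v]$; the case $\beta=0$ follows by letting $\beta\to0$.

\begin{lem}\label{compare}
If $\rho$ satisfies \eqref{condrho} and $C_S(p)<\infty$, then $\HH_\rho(g)\le C_S(p)\EE[g]$ for all $g\in\DD(J)$.
\end{lem}

\begin{proof}
Fix $m\in J$ and put $\beta=\beta(m)=\rho'(m)/\rho(m)$. We claim that
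$$R(h)=\frac{\rho(h)}{\rho(m)\rho_\beta(h-m)}$$
is defined on all of $J$, nondecreasing for $h\le m$ and nonincreasing for $h\ge m$.

If $\vep=0$, then $\log R$ is concave with a critical point at $m$, and the claim follows. If $\vep>0$, the positive concave function $\varphi=(\rho/\rho(m))^\vep$ lies below its tangent $a(h)=1+\vep\beta(h-m)$. Thus $a>0$ on $J$, and $R^\vep=\varphi/a$ is maximal at $m$. Its superlevel sets $\{\varphi-\lambda a\ge0\}$ are intervals, which proves the claim.

So $R(r)\le R(s)$ whenever $s$ lies between $m$ and $r$. By \eqref{d},
\begin{equation}\label{pointwise}
d_\rho(h,m)\le d_{\rho_{\beta(m)}}(h-m,0),\qquad h,m\in J.
\end{equation}

Now let $g$ take values in $[m_0,m_1]\subset J$. The function
$$m\longmapsto\int_E\int_0^{g-m}\rho_{\beta(m)}(v)\,dv\,d\mu$$
is continuous on $[m_0,m_1]$, nonnegative at $m_0$ and nonpositive at $m_1$. Choose a zero $m$, and let $\beta=\beta(m)$. Then the $\rho_\beta$-mean of $g-m$ is $0$. By \eqref{bregman}, \eqref{pointwise} and \eqref{model},
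\[
\HH_\rho(g)\le\mu(d_\rho(g,m))\le\mu(d_{\rho_\beta}(g-m,0))=\HH_{\rho_\beta}(g-m)\le C_S(p)\EE[g].\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{phi}]
Part (a) is Lemma \ref{compare} with $g=G(f)$. It also gives the sufficiency in (c).

Suppose now that $2<p<\infty$ and that \eqref{condrho} fails. With $\beta(\cdot)=\rho'/\rho$, there is then $m\in J$ such that
$$2\gamma:=\beta'(m)+\vep\beta(m)^2>0.$$
After moving $m$ slightly we may assume that $\beta:=\beta(m)\ne0$. As $v\to0$,
\begin{equation}\label{rhoexp}
\rho(m+v)=\rho(m)\rho_\beta(v)\big(1+\gamma v^2+o(v^2)\big),
\end{equation}
and so, by \eqref{d},
$$d_\rho(m+v,m)=d_{\rho_\beta}(v,0)+\frac\gamma3v^4+o(v^4).$$

Let $b=1/(\vep|\beta|)$. Take nonconstant extremals $u$ of $(S_p)$ with $\|u\|_p=b$ that tend uniformly to $b$. For (b) these are the functions of Example \ref{two}, with $z\to0$. For (c) they are multiples of $(1+\eta x_1)^{1-n/2}$, with $\eta\to0$; see \cite{Au}.

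Put $v=\operatorname{sign}(\beta)(u-b)$ and $g=m+v$. The $\rho_\beta$-mean of $v$ is $0$, so
$$\mu(d_{\rho_\beta}(v,0))=\Psi_p(u)=C_S(p)\EE[g].$$
By \eqref{rhoexp}, the $\rho$-mean of $g$ is $\bar m=m+O(\mu(|v|^3))$. Hence
$$d_\rho(\bar m,m)=O\big(\mu(v^2)\mu(v^4)\big)=o\big(\mu(v^4)\big).$$
Now \eqref{bregman} gives
$$\HH_\rho(g)=C_S(p)\EE[g]+\Big(\frac\gamma3+o(1)\Big)\mu(v^4).$$
So \eqref{phisob} with $C=C_S(p)$ fails for $f=X(g)$, once $u$ is close enough to $b$. This proves (b). It also proves the necessity in (c), because the heat semigroup is a diffusion.
\end{proof}

\subsection{Monotonicity of the Sobolev constants}

\begin{proof}[\bf Proof of Theorem \ref{mono}]
If $1\le q<p\le\infty$, the weight $\rho(h)=h^{q-1}$ satisfies \eqref{condrho}. Lemma \ref{compare} gives $C_S(q)\le C_S(p)$.

It remains to prove that $C_S(\infty)\le C_S(0)$. Let $g\in\DD(\rr)$ and $T_s(x)=\exp(-se^x/2)$. Then $\int_0^\infty T_s'(x)^2\frac{ds}s=\frac14$. By Frullani's integral,
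$$\int_0^\infty\Psi_0(T_s(g))\frac{ds}s=\frac12\int_0^\infty\Big[\mu\big(e^{-se^g}\big)-e^{-s\mu(e^g)}\Big]\frac{ds}s=\frac14\Psi_\infty(g).$$
Apply $(S_0)$ to each $T_s(g)$ and use Lemma \ref{super}.
\end{proof}

\begin{rmk}
The function $C_S$ need not be monotone on $[0,1]$. In Example \ref{two} with $z=0$ we have $\Psi_0=\Psi_1=\EE$, so $C_S(0)=C_S(1)=1$. The indicator of a point shows that $C_S(1/2)\ge7/6$.
\end{rmk}

\subsection{Three applications}

\begin{cor}\label{appl}
\begin{enumerate}[(a)]
\item Under the assumptions of \eqref{BL}, let $\Phi\in C^4(I)$ with $\Phi''>0$ and $(\Phi'')^{-n/(n+2)}$ concave. Then
$$H_\Phi(P_tf)\le e^{-\frac{2nR}{n-1}t}H_\Phi(f),\qquad f\in\DD(I).$$
\item Consider a closed manifold of dimension $n\ge3$ whose metric minimizes the Yamabe functional in its conformal class and has scalar curvature ${\rm Scal}>0$. Then $C_S(q)\le(n-1)/{\rm Scal}$ for $1\le q\le p(n)$.
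\item On the rectangle $(0,a)\times(0,b)$ with $a\ge\pi b/2$ and Neumann boundary condition, $C_S(q)=a^2/\pi^2$ for $1\le q\le\infty$.
\end{enumerate}
In {\rm(b)} and {\rm(c)}, $\mu$ is the normalized volume and $\EE[f]=\mu(|\nabla f|^2)$.
\end{cor}

For example, (a) applies on $(0,1)$ when $\Phi''(x)=[x(1-x)]^{-1-2/n}$, although $1/\Phi''$ is not concave. Part (b) needs no assumption on the Ricci curvature, and it is an equality on the sphere.

\begin{proof}
Part (a) follows from \eqref{BL} and Theorem \ref{phi}.

In (b), minimality means that
$$\frac{4(n-1)}{n-2}\EE[f]+{\rm Scal}\,\|f\|_2^2\ge{\rm Scal}\,\|f\|_{p(n)}^2 .$$
This says $C_S(p(n))\le(n-1)/{\rm Scal}$, and Theorem \ref{mono} applies.

For (c) we use a theorem of Lin and Lucia \cite{LL}. Let $T$ be a rectangular flat torus with first nonzero eigenvalue $\lambda_1$, and let $0<\varrho<\min(8\pi,\lambda_1|T|)$. Then $g=0$ minimizes $\frac12\int_T|\nabla g|^2dx-\varrho\log\mu(e^g)$ among the functions in $H^1(T)$ with mean zero. In our notation, $C_S(\infty)\le|T|/\varrho$.

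The torus with sides $2a$ and $2b$ has $\lambda_1=\pi^2/a^2$ and $\lambda_1|T|\le8\pi$. So $C_S(\infty)\le a^2/\pi^2$ on this torus, and by even reflection also on the rectangle. Since $C_S(1)=a^2/\pi^2$, Theorem \ref{mono} finishes the proof.
\end{proof}

\section{Comparison between Sobolev inequality and entropy-energy inequality}

Jensen's inequality turns $C_S(p(n))\le C$ into $EE(\frac n{n-2}C,n)$. The next theorem keeps the constant fixed.

\begin{thm}\label{equiv}
Let $0<C<\infty$.
\begin{enumerate}[(a)]
\item If $n>2$, then $EE(C,n)$ implies $C_S(p(n))\le C$.
\item If $n\ge2$, then $C_S(p(n))\le C$ implies $EE(C,3(n+2))$.
\item If $n>2$ and $0<N<3(n+2)$, then $EE(C_S(p(n)),N)$ fails on some two-point space.
\end{enumerate}
\end{thm}

\subsection{Entropy-energy inequality implies Sobolev inequality}

\begin{proof}[\bf Proof of Theorem \ref{equiv}(a)]
Put $p=p(n)$ and $\alpha=n/2>1$, so that $p-2=2/(\alpha-1)$. Let $f\in\DD((0,\infty))$ with $\mu(f^p)=1$, and let $\phi=f^{2-p}$. Then $\phi^{1-\alpha}=f^2$ and $\phi^{-\alpha}=f^p$. For $s>0$ set
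$$T_s(x)=\exp\big(-\tfrac s2x^{2-p}\big),\qquad Z(s)=\mu(T_s(f)^2)=\mu(e^{-s\phi}),$$
$$h(s)=\frac{\Ent(T_s(f)^2)}{Z(s)}=\frac{sZ'(s)}{Z(s)}-\log Z(s).$$

{\bf Step 1.} By $EE(C,n)$,
$$Ze^{h/\alpha}\le Z+\frac{2C}\alpha\,\EE[T_s(f)].$$
Let $\kappa(ds)=s^{\alpha-2}ds/\Gamma(\alpha-1)$. Gamma integrals give $\int Z\,d\kappa=\mu(f^2)$ and $\int T_s'(x)^2\kappa(ds)=\alpha/(\alpha-1)$. By Lemma \ref{super},
$$\int_0^\infty Ze^{h/\alpha}\,d\kappa\le\mu(f^2)+(p-2)C\,\EE[f].$$
It remains to show that the left side is at least $1$.

{\bf Step 2.} We have $\int_0^\infty s^{\alpha-1}Z(s)ds=\Gamma(\alpha)$. So there is an increasing diffeomorphism $r=r(s)$ of $(0,\infty)$ such that
$$r^{\alpha-1}e^{-r}\,dr=s^{\alpha-1}Z(s)\,ds .$$
Define $w>-1$ by
$$1+w=\frac{sr'(s)}r=\frac{s^\alpha Z}{r^\alpha e^{-r}}.$$
As $s\to0$ we have $Z\to1$ and $r/s\to1$, and hence $w\to0$.

Regard $w$ as a function of $r$. We have $s\frac d{ds}=(1+w)r\frac d{dr}$ and $\log Z=\log(1+w)+\alpha\log(r/s)-r$. Therefore
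\begin{align*}
h-\alpha\log\frac sr&=r\frac{dw}{dr}+(\alpha-r)w-\log(1+w)\\
&\ge r\frac{dw}{dr}+(\alpha-1-r)w
=r^{2-\alpha}e^{r}\frac d{dr}\big(r^{\alpha-1}e^{-r}w\big).
\end{align*}
Using $e^x\ge1+x$, we obtain
$$Ze^{h/\alpha}s^{\alpha-2}\,ds\ge\Big[r^{\alpha-2}e^{-r}+\frac1\alpha\frac d{dr}\big(r^{\alpha-1}e^{-r}w\big)\Big]dr .$$
Integrate over $0<r<R$. The boundary term vanishes at $0$, and at $R$ it is at least $-R^{\alpha-1}e^{-R}/\alpha$. Letting $R\to\infty$ gives $\int Ze^{h/\alpha}d\kappa\ge1$.
\end{proof}

\subsection{Sobolev inequality implies entropy-energy inequality}
Fix $n>2$, and let $p=p(n)$ and $N=3(n+2)$. We use the notation \eqref{K}, in which
$$\frac4N=\frac{2\delta}{3(1+\delta)}.$$
We shall find a curve of two-valued functions at which the entropy and the Sobolev functional have proportional differentials. Each point of this curve gives a pointwise inequality, which can then be integrated against any measure.

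Consider a function $x=(x_+,x_-)$ on $(\{+,-\},\nu_z)$ with $x_+>x_->0$. Write $x_+/x_-=e^{2r}$ and $y=2r-z$. For $z>0$, define $a,b>0$ and $c\in\rr$ by
\begin{equation}\label{abc}
a^2=\nu_z(x^2),\qquad x_\pm+c=be^{\pm\ell}.
\end{equation}
A direct computation and \eqref{twoext} give
\begin{equation}\label{UVW}
\begin{gathered}
U:=\frac{\Psi_2(x)}{a^2}=r\tanh y+\frac12\log\frac{\cosh z}{\cosh y},\\
V:=\frac{\Var_{\nu_z}(x)}{a^2}=\frac{\sinh^2r}{\cosh y\cosh z},\qquad
W:=\frac{\Psi_p(x+c)}{a^2}=K(z)V.
\end{gathered}
\end{equation}
We regard $U,V,W$ as functions of $(y,z)$.

\begin{lem}\label{curve}
There are smooth functions $r(z)>z$ and $\tau(z)>0$ on $(0,\infty)$ with the following properties along the curve $y=2r(z)-z$.
\begin{enumerate}[(i)]
\item $\partial_yU=\tau\,\partial_yW$ and $\partial_zU=\tau\,\partial_zW$.
\item $U$ increases from $0$ to $\infty$ as $z$ runs through $(0,\infty)$.
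\item $U\le\frac N4\log(1+\frac4NW)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k(s)=s\coth s$, so that $k'(s)\sinh^2s=2\int_0^s\sinh^2\sigma\,d\sigma$. For $0\le\sigma\le s$ we have $\sinh\sigma\le\frac\sigma s\sinh s$ and $\cosh\sigma/\cosh s\le1$. These two bounds give
\begin{equation}\label{kprime}
\tfrac23\tanh s\le k'(s)\le\tfrac23s.
\end{equation}
Put $t=\tanh z$, $T=\tanh r$ and
$$\omega(z)=(1-\delta)\coth\ell-\delta\coth(\delta z)=\frac{k(\ell)-k(\delta z)}z.$$
Differentiating \eqref{UVW}, we find
\begin{gather*}
\partial_yU=\frac r{\cosh^2y},\qquad \partial_zU=\frac{\sinh2r}{2\cosh y\cosh z},\\
\partial_yW=W(\coth r-\tanh y),\qquad\partial_zW=W(\coth r-\omega).
\end{gather*}
Hence
\begin{equation}\label{ratios}
\frac{\partial_yW}{\partial_yU}=K\shc(2r)(1-tT)>0,\qquad\frac{\partial_zW}{\partial_zU}=K(1-\omega T).
\end{equation}
These two quotients agree exactly when
\begin{equation}\label{crit}
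F(r,z):=(\shc(2r)-1)(\coth r-\tanh z)=\tanh z-\omega(z).
\end{equation}

{\bf Step 1: the curve.} We have $F(z,z)=\tanh z-(k(z)-1)/z$. So \eqref{crit} can be written as
\begin{equation}\label{crit2}
F(r,z)-F(z,z)=\frac1z\int_0^{\delta z}\big[k'(s)+k'(z-s)\big]ds .
\end{equation}
By \eqref{kprime}, the right side lies in $(0,\frac23\delta z]$. Next,
$$\frac{F(r,z)}r=\frac{\shc(2r)-1}{r\sinh r}\cdot\frac{\cosh(r-z)}{\cosh z}.$$
The first factor is a quotient of two power series with positive coefficients. The coefficients of $r^{2j}$, $j\ge1$, have ratio $4^j/(2j(2j+1))$, which increases with $j$. So this factor increases with $r$, and $F(r,z)/r$ increases for $r\ge z$.

In particular $\partial_rF>0$ for $r\ge z$, and $F\to\infty$ as $r\to\infty$. Thus \eqref{crit} has a unique solution $r(z)>z$, and this solution is smooth. Let $1/\tau$ be the common value in \eqref{ratios}. Then (i) holds.

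By \eqref{crit2} and the monotonicity of $F/r$, we have $(r/z-1)F(z,z)\le\frac23\delta z$. Also $F(z,z)\ge\frac23z^2/(\sinh z\cosh z)$. Hence $r-z\le\delta\sinh z\cosh z$, and the concavity of $\tanh$ gives
\begin{equation}\label{Tt}
T\le(1+\delta)t .
\end{equation}

{\bf Step 2: proof of (ii).} Since $\shc\ell\le\cosh z$,
$$\omega'(z)=\frac1{z^2}\Big[\frac1{\shc^2(\delta z)}-\frac1{\shc^2\ell}\Big]\le\frac{t^2}{z^2}<\frac tz=\frac{\shc(2z)}{\cosh^2z}\le\frac{\shc(2r)}{\cosh^2z}.$$
This says that, at fixed $r$, the $z$-derivative of $F(r,z)-\tanh z+\omega(z)$ is negative. Therefore $r'(z)>0$.

Since $y>z$, we have $\partial_zU>\partial_yU>0$. So along the curve
$$\frac{dU}{dz}=(2r'-1)\,\partial_yU+\partial_zU>0 .$$
As $z\to0$, \eqref{Tt} gives $r\to0$, and so $U,W\to0$. Finally $U(y,z)\ge U(z,z)=z\tanh z$, which tends to $\infty$ with $z$.

{\bf Step 3: proof of (iii).} Let $\omega_1$ and $\omega_2$ be the mean values of $k'$ on $[\delta z,z]$ and on $[\ell,z]$ respectively. Then
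$$\omega=(1-\delta)\omega_1-\delta\omega_2,\qquad1-\frac1K=\frac{1-\delta t\coth(\delta z)}{1-\delta}=t\,\omega_1 .$$
By \eqref{kprime} and the concavity of $\tanh$, we have $k'(s)\ge\frac23\frac szt$ on $[0,z]$. So $\omega_1\ge\frac{1+\delta}3t$ and $\omega_2\ge\frac{2-\delta}3t$. Using \eqref{Tt} twice, we get
\begin{align*}
1-\frac1K-\omega T&=\omega_1\big(t-(1-\delta)T\big)+\delta\omega_2T\\
&\ge\Big(\frac{\delta^2}{1+\delta}\,\omega_1+\delta\omega_2\Big)T\ge\frac{2\delta}3\,tT\ge\frac4NT^2.
\end{align*}
Also $V\le T^2$, because $\cosh y\cosh z\ge\cosh^2r$. Multiplying by $K$ and using \eqref{ratios}, we obtain $1/\tau\ge1+4W/N$. By (i) and Step 2, along the curve
$$\frac{dW}{dz}=\frac1\tau\frac{dU}{dz}\ge\Big(1+\frac4NW\Big)\frac{dU}{dz}.$$
Integration from $z=0$ gives (iii).
\end{proof}

\begin{lem}\label{cert}
Fix $z>0$, and let $r,\tau,U,W$ be the values at the corresponding point of the curve. Define $a,b,c$ by \eqref{abc} with $x_\pm=e^{\pm r}$, and put $B=U-\tau W$. Then $0<c<b$, and
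$$\Delta(s):=\tau D_p(s+c,b)+Bs^2-D_2(s,a)\ge0,\qquad s>0.$$
\end{lem}

\begin{proof}
Since $r>\ell$, we have $x_+/x_->(x_++c)/(x_-+c)$, and so $c>0$. Also $c<x_-+c<b$.

We show that $\Delta$ and $\Delta'$ vanish at $x_\pm$. Keep $\tau$ and $B$ fixed, let $(x_+,x_-,z)$ vary near the given point, and let $a,b,c$ follow according to \eqref{abc}. By \eqref{bregman} and \eqref{twoext},
$$Q:=\nu_z\big(\tau D_p(x+c,b)+Bx^2-D_2(x,a)\big)=a^2(\tau W+B-U).$$
The choice of $B$ and Lemma \ref{curve}(i) show that $Q$ and its differential vanish at the given point.

Now differentiate the first expression for $Q$ by the chain rule. Its partial derivatives in $a$ and $b$ vanish, because these are the minimizing centers in \eqref{bregman}. Its partial derivative in $c$ is $\frac{2\tau}{p-2}\nu_z(b^{2-p}u^{p-1}-u)$ with $u=x+c$, which vanishes by \eqref{twoext}. So at the given point
\begin{gather*}
Q=\pi_+\Delta(x_+)+\pi_-\Delta(x_-),\qquad\partial_{x_\pm}Q=\pi_\pm\Delta'(x_\pm),\\
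\partial_zQ=\pi_+'(z)\big(\Delta(x_+)-\Delta(x_-)\big).
\end{gather*}
Since $\pi_+'\ne0$, it follows that $\Delta(x_\pm)=\Delta'(x_\pm)=0$.

By \eqref{Dp},
$$s\,\Delta'''(s)=2\tau(p-1)b^{2-p}\,\frac s{s+c}\,(s+c)^{p-2}-2 .$$
The right side has a positive derivative, so $\Delta'''$ has at most one zero, counted with multiplicity. By Rolle's theorem, $\Delta$ has at most four zeros in $(0,\infty)$, counted with multiplicity. Thus $x_\pm$ are its only zeros and both are exactly double. So $\Delta$ does not change sign. It is nonnegative because $\Delta(s)\to+\infty$ as $s\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{equiv}(b)]
Let $n>2$, and let $f\in\DD((0,\infty))$ be nonconstant with $\mu(f^2)=1$. By Lemma \ref{curve}(ii), there is a point of the curve at which $U=\Psi_2(f)$. Take $a,b,c,B$ as in Lemma \ref{cert}. Since $0<c<b$, there is $\lambda>0$ with $\|\lambda f+c\|_p=b$. By \eqref{bregman}, Lemma \ref{cert} and $(S_p)$,
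$$\lambda^2U\le\mu(D_2(\lambda f,a))\le\tau\Psi_p(\lambda f+c)+B\lambda^2\le\lambda^2\big(\tau C\EE[f]+U-\tau W\big).$$
Hence $W\le C\EE[f]$, and Lemma \ref{curve}(iii) gives
$$\tfrac12\Ent(f^2)=U\le\frac N4\log\Big(1+\frac{4C}N\EE[f]\Big).$$

If $n=2$, Theorem \ref{mono} gives $C_S(p(n'))\le C$ for every $n'>2$. Apply the case just proved and let $n'\downarrow2$.
\end{proof}

\subsection{Optimality of the dimension}
We state the expansion that we need for products, since it will be used again in Section 4. Equip $(\{+,-\}^d,\nu_z^{\otimes d})$ with $\EE[f]=\sum_i\nu_z^{\otimes d}(\Var_if)$, where $\Var_i$ is the variance in the $i$th coordinate. Let $\xi_i=\pm e^{\pm z}$, according to the sign of that coordinate.

\begin{lem}\label{expand}
Fix $q\ge2$ and $d\ge1$. For small $\eta\ne0$, put $s=(q-1)\eta$ and
$$f=1+\eta\sum_i\xi_i+s\eta\sum_{i<j}\xi_i\xi_j .$$
Then, as $(z,s)\to0$ with $z\ge0$,
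\begin{equation}\label{exp}
\frac{\Psi_q(f)}{\EE[f]}=1+\frac23zs-\frac{2-\vartheta}6s^2+O\big((z+|s|)^3\big),
\end{equation}
where $\vartheta=(3d-2)\frac{q-2}{q-1}$.

Moreover, let $n>2$ and $\vartheta\in\rr$. If a quantity with the expansion on the right of \eqref{exp} is at most $K(z)$ for all small $z,s>0$, then $\vartheta\le4/(n+2)$.
\end{lem}

\begin{proof}
For $\mu(v)=0$, Taylor's formula gives
\begin{multline*}
\Psi_q(1+v)=\mu(v^2)+\frac{q-1}3\mu(v^3)\\
+\frac{q-1}{12}\big[(q-3)\mu(v^4)-3(q-1)\mu(v^2)^2\big]+O(\|v\|_\infty^5).
\end{multline*}
The first four moments of $\xi_i$ are $0$, $1$, $2\sinh z$ and $1+4\sinh^2z$. Let $v=f-1$ and $P=d(d-1)/2$. Up to errors $O(\eta^2(z+|s|)^3)$,
\begin{gather*}
\mu(v^2)=\eta^2(d+Ps^2),\qquad\EE[f]=\eta^2(d+2Ps^2),\\
\mu(v^3)=\eta^3(2dz+6Ps),\qquad\mu(v^4)=\eta^4(3d^2-2d).
\end{gather*}
Substitution gives \eqref{exp}.

For the last assertion, note that $K(z)=1+\frac{1+\delta}3z^2+O(z^4)$. Take $s=(1+\delta)z$ and let $z\to0$. This gives $(2-\vartheta)(1+\delta)\ge2$, that is, $\vartheta\le4/(n+2)$.
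\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{equiv}(c)]
Suppose that $EE(K(z),N)$ holds in Example \ref{two} for all $z>0$. Since $e^x\ge1+x+x^2/2$ for $x\ge0$, it implies
$$\Psi_2(f)+\frac2N\frac{\Psi_2(f)^2}{\nu_z(f^2)}\le K(z)\EE[f].$$
Take $f$ as in Lemma \ref{expand} with $q=2$ and $d=1$. The left side divided by $\EE[f]$ has the expansion \eqref{exp} with $\vartheta=12/N$. Hence $N\ge3(n+2)$.
\end{proof}

\subsection{Uniform convergence in relative entropy}
Under $(S_p)$ with $2<p<\infty$, Cheng and Wu \cite{CW} bound the total variation distance of a diffusion to equilibrium, uniformly in the initial density. Theorem \ref{equiv} gives such a bound for the relative entropy.

\begin{cor}
If $n\ge2$ and $C_S(p(n))\le C$ with $0<C<\infty$, then every probability density $f$ satisfies
$$\Ent(P_tf)\le\frac{3(n+2)}2\log\frac1{1-e^{-2t/C}},\qquad t>0.$$
\end{cor}

\begin{proof}
By lower semicontinuity of the entropy in $L^1(\mu)$, we may assume that $f\in\DD((0,\infty))$. Let $H(t)=\Ent(P_tf)$ and $N=3(n+2)$. By \eqref{deriv} and $EE(C,N)$,
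$$H'\le-4\EE\big[\sqrt{P_tf}\big]\le-\frac NC\big(e^{2H/N}-1\big).$$
So $Y=1-e^{-2H/N}$ satisfies $Y'\le-2Y/C$. Since $Y(0)\le1$, we get $Y(t)\le e^{-2t/C}$.
\end{proof}

\section{Sobolev inequality on product spaces}

Let $(E_i,\mu_i,\EE_i)$, $1\le i\le d$, be as in the introduction. Their product has measure $\mu=\mu_1\otimes\dots\otimes\mu_d$ and form $\EE[f]=\sum_i\mu(\EE_i[f])$, where $\EE_i$ acts on the $i$th variable.

\begin{thm}\label{tensor}
\begin{enumerate}[(a)]
\item Suppose that each $\EE_i$ satisfies $(S_{p(n_i)})$ with constant $C$, where $n_i\ge2$. Then the product satisfies
$$C_S(q)\le C\quad\text{for }1\le q\le p(N),\qquad N=3\sum_{i=1}^d(n_i+2).$$
\item Let $n>2$ and $2<N<(3d-2)(n+2)-2$. Then there is a two-point space whose constant $C_S(p(n))$ is strictly smaller than the constant $C_S(p(N))$ of its $d$-fold product.
\end{enumerate}
\end{thm}

Thus, for $d$ factors of dimension $n>2$, the smallest dimension in which the constant is always preserved lies between $(3d-2)(n+2)-2$ and $3d(n+2)$. We do not determine its exact value.

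The proof uses the standard tensorization of the entropy-energy inequality; see \cite[Section 6.5]{BGL}.

\begin{lem}\label{EEtensor}
If each $\EE_i$ satisfies $EE(C,N_i)$, then the product satisfies $EE(C,\sum_iN_i)$.
\end{lem}

\begin{proof}
Minimization over $\tau$ shows that $EE(C,N)$ is equivalent to the family of inequalities
$$\Ent(f^2)\le2\tau C\,\EE[f]+\frac N2(\tau-1-\log\tau)\,\mu(f^2),\qquad\tau>0.$$
Apply these in each variable with the same $\tau$, and use the subadditivity $\Ent_\mu(f^2)\le\sum_i\mu(\Ent_{\mu_i}(f^2))$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{tensor}]
(a) By Theorem \ref{equiv}(b) and Lemma \ref{EEtensor}, the product satisfies $EE(C,N)$. Theorem \ref{equiv}(a) gives $C_S(p(N))\le C$, and Theorem \ref{mono} gives the smaller exponents.

(b) Let $q=p(N)$, so that $\frac{q-2}{q-1}=\frac4{N+2}$. Suppose that the $d$-fold product of Example \ref{two} satisfies $C_S(q)\le K(z)$ for all $z>0$. Lemma \ref{expand} then gives
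$$(3d-2)\frac4{N+2}\le\frac4{n+2},$$
which contradicts the assumption on $N$.
\end{proof}

We end with two families of sharp constants. The first includes flat spaces, to which \eqref{BL} does not apply.

\begin{cor}
Let $M$ be a Riemannian product of round spheres of dimensions $k_1,\dots,k_d\ge1$ and arbitrary radii, with first nonzero eigenvalue $\lambda_1$. Then
$$C_S(q)=\frac1{\lambda_1}\quad\text{for }1\le q\le p(N),\qquad N=3\sum_i\big(\max(k_i,2)+2\big).$$
On a box in $\rr^d$ with longest side $a$ and Neumann boundary condition,
$$C_S(q)=\frac{a^2}{\pi^2}\quad\text{for }1\le q\le2+\frac2{6d-1}.$$
\end{cor}

\begin{proof}
By the results recalled in the introduction, each sphere satisfies $C_S(p(n_i))=C_S(1)\le1/\lambda_1$ with $n_i=\max(k_i,2)$. Theorem \ref{tensor} gives $C_S(q)\le1/\lambda_1$ on $M$, and Theorem \ref{mono} gives the reverse inequality. For a box, even reflection shows that each side satisfies $C_S(\infty)\le a^2/\pi^2$. The same argument applies with $N=12d$.
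\end{proof}

On $\{-1,1\}^d$ with the uniform measure, Bonami's hypercontractive inequality reads $\|f\|_q^2\le\sum_S(q-1)^{|S|}\hat f(S)^2$ for $q\ge2$; see \cite{OD}. For $q$ near $2$, the multiplier $(q-1)^{|S|}$ can be replaced by the smaller one $1+(q-2)|S|$.

\begin{cor}
The inequality
$$\|f\|_q^2\le\sum_{S\subset\{1,\dots,d\}}\big(1+(q-2)|S|\big)\hat f(S)^2$$
holds for all $f:\{-1,1\}^d\to\rr$ if $2\le q\le2+\frac2{3d-1}$. For $d\ge2$ it fails for some $f$ if $q>2+\frac2{3d-4}$.
\end{cor}

\begin{proof}
For $q>2$ the inequality says that $C_S(q)\le1$ for the $d$-fold product of Example \ref{two} with $z=0$. Here we use $\EE[|f|]\le\EE[f]$ to pass to signed functions.

For $z=0$ and $y>0$, formulas \eqref{UVW} give
$$U=\tfrac12(y\tanh y-\log\cosh y),\qquad V=\tfrac12\Big(1-\frac1{\cosh y}\Big)\le\frac{y^2}4.$$
So $dV/dU=\shc y\ge1+y^2/6\ge1+\frac23V$. Hence $U\le\frac32\log(1+\frac23V)$, which is $EE(1,6)$ for one factor. Lemma \ref{EEtensor} and Theorems \ref{equiv}(a) and \ref{mono} give $C_S(q)\le1$ for $1\le q\le p(6d)=2+\frac2{3d-1}$.

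Conversely, if $C_S(q)\le1$, then \eqref{exp} with $z=0$ forces $(3d-2)\frac{q-2}{q-1}\le2$. For $d\ge2$ this means $q\le2+\frac2{3d-4}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADH} B. Ammann, M. Dahl and E. Humbert, The conformal Yamabe constant of product manifolds, {\it Proc. Amer. Math. Soc.} 141 (2013), 295--307.

\bibitem{Au} T. Aubin, \'Equations diff\'erentielles non lin\'eaires et probl\`eme de Yamabe concernant la courbure scalaire, {\it J. Math. Pures Appl.} 55 (1976), 269--296.

\bibitem{Ba} D. Bakry, L'hypercontractivit\'e et son utilisation en th\'eorie des semigroupes, Lecture Notes in Math. 1581, Springer, 1994, 1--114.

\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, Sobolev inequalities in disguise, {\it Indiana Univ. Math. J.} 44 (1995), 1033--1074.

\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives, Lecture Notes in Math. 1123, Springer, 1985, 177--206.

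\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BL} D. Bakry and M. Ledoux, Sobolev inequalities and Myers's diameter theorem for an abstract Markov generator, {\it Duke Math. J.} 85 (1996), 253--270.

\bibitem{Be} W. Beckner, Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality, {\it Ann. of Math.} 138 (1993), 213--242.

\bibitem{BV} M.-F. Bidaut-V\'eron and L. V\'eron, Nonlinear elliptic equations on compact Riemannian manifolds and asymptotics of Emden equations, {\it Invent. Math.} 106 (1991), 489--539.

\bibitem{Ca} J. S. Case, A Yamabe-type problem on smooth metric measure spaces, {\it J. Differential Geom.} 101 (2015), 467--505; arXiv:1306.4358.

\bibitem{Ch} D. Chafa\"\i, Entropies, convexity, and functional inequalities, {\it J. Math. Kyoto Univ.} 44 (2004), 325--363.

\bibitem{CW} L. Cheng and L. Wu, Centered Sobolev inequality and exponential convergence in $\Phi$-entropy, arXiv:1703.00491.

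\bibitem{CNV} D. Cordero-Erausquin, B. Nazaret and C. Villani, A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities, {\it Adv. Math.} 182 (2004), 307--332.

\bibitem{De} J. Demange, Improved Gagliardo--Nirenberg--Sobolev inequalities on manifolds with positive curvature, {\it J. Funct. Anal.} 254 (2008), 593--611.

\bibitem{DEKL} J. Dolbeault, M. J. Esteban, M. Kowalczyk and M. Loss, Sharp interpolation inequalities on the sphere: new methods and consequences, arXiv:1210.1853.

\bibitem{FI} R. L. Frank and P. Ivanisvili, preprint on the sharp log-Sobolev inequality on finite cycles, 2026.

\bibitem{KS} S. Karlin and W. J. Studden, {\it Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{Le} M. Ledoux, The geometry of Markov diffusion generators, {\it Ann. Fac. Sci. Toulouse Math.} (6) 9 (2000), 305--366.

\bibitem{LLWW} Q. Lei, C. Li, B. Wu and J. Wu, Monotonicity of Beckner inequalities, arXiv:2609.21568.

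\bibitem{LL} C.-S. Lin and M. Lucia, One-dimensional symmetry of periodic minimizers for a mean field equation, {\it Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 6 (2007), 269--290.

\bibitem{OD} R. O'Donnell, {\it Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Ol} K. Oleszkiewicz, On a nonsymmetric version of the Khinchine--Kahane inequality, in {\it Stochastic Inequalities and Applications}, Progr. Probab. 56, Birkh\"auser, 2003, 157--168.

\bibitem{On} E. Onofri, On the positivity of the effective action in a theory of random surfaces, {\it Comm. Math. Phys.} 86 (1982), 321--326.

\end{thebibliography}

\end{document}
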